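# Fractal solution sets for quasi-equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aussel, Cotrina and Iusem (J. Convex Anal., 24 (2017), 55-66) gave conditions under which a properly quasimonotone quasi-equilibrium problem in $\mathbb R^n$ has at least one solution. We show that this conclusion cannot be strengthened to generic uniqueness, or even generic countability. For each $n\ge2$ we construct a $C^\infty$ bifunction satisfying their assumptions, and take as constraint set the unit ball centred at $Ax+\mu$. For every non-scalar matrix $A$ of norm less than one and every $\mu$ in a nonempty open set depending on $A$, the solution set has Hausdorff dimension at least $1/2$ if $n=2$, and at least $1$ if $n\ge3$.

These values are optimal. Suppose that the bifunction is quasimonotone and semistrictly quasiconvex in its second argument, and that the constraint sets are convex bodies with unique, locally Lipschitz support points. Then, for almost every translation of the constraint map, the same values bound the dimension of the set of solutions that are not unconstrained equilibria. We also find the sharp dimensions for continuous quasimonotone operators whose direction is locally $\theta$-Hölder, for every $\theta\in[1/2,1]$.

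## 1 Introduction

Let $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ be a bifunction and $K:\mathbb R^n\to2^{\mathbb R^n}$ a set-valued map. They define the quasi-equilibrium problem

$$(QEP)\qquad\text{find }x\in K(x)\text{ with }f(x,y)\ge0\text{ for all }y\in K(x),$$

whose solution set we write $QEP(f,K)$.

Aussel, Cotrina and Iusem [1, Theorem 4.1] proved that (QEP) is solvable when $K$ is a continuous self-map of a compact convex set whose values are convex bodies, and $f$ is properly quasimonotone and satisfies some convexity and continuity conditions. They apply Kakutani's theorem to the solution map of a perturbed Minty problem. Their hypotheses were later weakened in [2, 3, 4]. Here we ask how far their *conclusion* can be improved.

Two kinds of results suggest that much more should hold.

- Let $K(x)$ be a fixed convex set translated by $m(x)$. If $f$ comes from a strongly monotone Lipschitz operator and the Lipschitz constant of $m$ is small, then the solution is unique. See Nesterov and Scrimali [11] and Wachsmuth [15].
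- Sard-type arguments usually give isolated equilibria for almost every value of a parameter. This goes back to Debreu [6] for exchange economies. Rader [13] and Páscoa and Werlang [12] treated classes of nonsmooth concave utilities.

We show that both expectations fail in the setting of [1], and we determine the extent of the failure. For $n\ge2$ and $\theta\in[1/2,1]$, put

$$d_n(\theta)=\begin{cases}1-\theta&\text{if }n=2,\\ (1-\theta)/\theta&\text{if }n\ge3.\end{cases}$$

Our examples use the unit ball centred at $Ax+\mu$ as constraint set, where $A$ is any non-scalar matrix with $\|A\|<1$. The dependence on the current point may thus be arbitrarily weak.

- For each $\theta\in[1/2,1[$ there is one strongly pseudomonotone gradient, with locally $\theta$-Hölder direction, for which the solution set has dimension exactly $d_n(\theta)$ for every such $A$ and almost every $\mu$ with $|\mu|>1$ (Theorem 4.1). The lower bound also holds for nonlinear contractions, under an explicit nondegeneracy condition.
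- There is a $C^\infty$ bifunction for which, for every such $A$, the dimension is at least $d_n(1/2)$ on a nonempty open set of parameters $\mu$ (Theorem 4.2).
- Under assumptions $(A_1)$ and $(A_2)$ below, and after unconstrained equilibria are discarded, the dimension is at most $d_n(1/2)$ for almost every translation of $K$. It is at most $d_n(\theta)$ for continuous operators with locally $\theta$-Hölder direction (Theorem 3.1).

We know of no earlier estimate of this kind for (QEP). The upper bounds use the normal operator of [1, Section 3.2] and the classical argument behind Eilenberg's inequality [9]. The examples are lacunary series of Weierstrass type [7]. The scaling $r\times\dots\times r\times r^2$ that governs the case $\theta=1/2$ is familiar from intrinsic graphs in Heisenberg groups [14]. In that setting Kirchheim and Serra Cassano [8] built a regular surface of Euclidean dimension $5/2=2+d_2(1/2)$. Theirs is the closest precedent we know for our construction.

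Section 2 fixes notation and records two standard dimension estimates. Section 3 proves the upper bounds. In Section 4 we build the examples and obtain the lower bounds from a stability analysis of a perturbed fixed point problem.

## 2 Preliminaries

Throughout, $n\ge2$, and $B$ and $S$ are the closed Euclidean unit ball and the unit sphere of $\mathbb R^n$. We write $\hat p=p/|p|$, $\Pi_u$ for the orthogonal projector onto $u^\perp$, and $\dim$ for Hausdorff dimension. A *contraction* is a map $\mathbb R^n\to\mathbb R^n$ with Lipschitz constant less than one.

A bifunction $f$ is called

- *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y$;
- *quasimonotone* if $\min\{f(x,y),f(y,x)\}\le0$ for all $x,y$;
- *properly quasimonotone* if $\min_if(x_i,x)\le0$ whenever $x\in\operatorname{conv}\{x_1,\dots,x_k\}$.

A quasiconvex function $\varphi$ is called

- *semistrictly quasiconvex* if $\varphi(x)<\varphi(y)$ implies $\varphi<\varphi(y)$ on $[x,y[$;
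- *strictly quasiconvex* if $\varphi<\max\{\varphi(x),\varphi(y)\}$ on $]x,y[$ whenever $x\ne y$.

For a function $\varphi$ and an operator $T:\mathbb R^n\to\mathbb R^n$ we set
$$f_\varphi(x,y)=\varphi(y)-\varphi(x),\qquad f_T(x,y)=\langle T(x),y-x\rangle .$$
The operator $T$ is quasimonotone if $f_T$ is. It is *strongly pseudomonotone* if, for some $\gamma>0$, $f_T(x,y)\ge0$ implies $f_T(y,x)\le-\gamma|x-y|^2$. Its *direction* is the map $T/|T|$, defined on $\{T\neq0\}$.

We shall use two assumptions.

$(A_1)$ $f$ is quasimonotone or properly quasimonotone, and each $f(x,\cdot)$ is semistrictly quasiconvex.

$(A_2)$ Each $K(x)$ is compact and convex with nonempty interior. For $u\in S$, the function $\langle u,\cdot\rangle$ has a unique minimizer $k(x,u)$ on $K(x)$, and $k$ is locally Lipschitz on $\mathbb R^n\times S$.

If $m$ is locally Lipschitz, then $K_m(x)=m(x)+B$ satisfies $(A_2)$, with $k(x,u)=m(x)-u$. For a matrix $A$ we write $K_A(x)=Ax+B$.

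A point $x$ with $f(x,\cdot)\ge0$ on all of $\mathbb R^n$ is an *unconstrained equilibrium*. The example $f=0$ shows that upper bounds must leave such points out. We denote by $QEP^*(f,K)$ the set of all other solutions.

**Definition 2.1.** *A subset of $\mathbb R^n\times S$ is $d$-thin if it is a countable union of bounded sets, each of which can be covered by $O(r^{-n-d})$ sets of diameter $O(r)$ as $r\downarrow0$.*

**Lemma 2.1.** *Let $\Gamma$ be $d$-thin and let $\Phi:\mathbb R^n\times S\to\mathbb R^n$ be locally Lipschitz. For almost every $\mu$, the set $\Gamma\cap\Phi^{-1}(\mu)$ has dimension at most $d$, and is countable if $d=0$.*

*Proof.* It suffices to treat one of the bounded pieces. Enclose the image of each covering set in a ball of radius $O(r)$, and let $n_r(\mu)$ count the balls containing $\mu$. Then $\int r^dn_r(\mu)\,d\mu=O(1)$. By Fatou's lemma along $r=2^{-i}$, we have $\liminf r^dn_r(\mu)<\infty$ for almost every $\mu$. For such $\mu$ the fibre has finite $d$-dimensional Hausdorff measure. □

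**Lemma 2.2.** *For $k\ge k_0$, let $\mathcal J_k$ be a family of $N_k$ disjoint compact intervals, where $\mathcal J_{k+1}$ is obtained by choosing the same number of subintervals in each member of $\mathcal J_k$. Put $\Sigma=\bigcap_k\bigcup_{J\in\mathcal J_k}J$. Let $F$ be a continuous map into a Euclidean space under which distinct members of $\mathcal J_k$ have images at distance at least $\epsilon_k$. If*
$$\epsilon_k\downarrow0,\qquad\frac{\log\epsilon_{k+1}}{\log\epsilon_k}\to1,\qquad\frac{\log N_k}{\log(1/\epsilon_k)}\to d,$$
*then $\dim F(\Sigma)\ge d$.*

*Proof.* Take the probability measure on $\Sigma$ that gives mass $1/N_k$ to each member of $\mathcal J_k$, and push it forward by $F$. A set of diameter $r\in[\epsilon_{k+1},\epsilon_k[$ meets the image of at most one member of $\mathcal J_k$. Its mass is therefore at most $1/N_k=r^{d+o(1)}$. The mass distribution principle [7, Chapter 4] gives the result. □

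## 3 Upper bounds

### 3.1 Normal formulation of (QEP)

Consider the graph of the unit normals to the sublevel sets of $f$:
$$\Gamma_f=\{(x,u)\in\mathbb R^n\times S:\ \langle u,y-x\rangle\le0\text{ whenever }f(x,y)\le0\}.$$
The following is a variant of [1, Propositions 3.2 and 3.3].

**Proposition 3.1.** *Assume $(A_1)$ and $(A_2)$.*

i) *If $(x,u),(x',u')\in\Gamma_f$, then $\min\{\langle u,x'-x\rangle,\langle u',x-x'\rangle\}\le0$.*

ii) *If $x\in QEP^*(f,\mu+K)$, then $x-k(x,u)=\mu$ for some $u$ with $(x,u)\in\Gamma_f$.*

*Proof.* i) Suppose that both numbers are positive, and let $z=(x+x')/2$. Then $f(x,x')$, $f(x',x)$, $f(x,z)$ and $f(x',z)$ are all positive. This contradicts both alternatives in $(A_1)$.

ii) By $(A_1)$, the set $L=\{y:f(x,y)\le0\}$ is convex and contains $x$. Choose $z$ with $f(x,z)<0$. If some $y\in L$ were interior to $\mu+K(x)$, we would have $f(x,y)=0$, and hence $f(x,\cdot)<0$ on $[z,y[$. This is impossible, because that segment meets $\mu+K(x)$.

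Thus a hyperplane separates $L$ from $\mu+K(x)$, and it passes through their common point $x$. Its unit normal pointing towards $\mu+K(x)$ is the required $u$. □

For $(x,u),(x',u')\in\Gamma_f$, write $c=x+u$ and $c'=x'+u'$. If $\langle u,x'-x\rangle\le0$, then $\langle u,c-c'\rangle\ge\langle u,u-u'\rangle=\frac12|u-u'|^2$. So i) gives
$$|u-u'|^2\le2\max\{\langle u,c-c'\rangle,\langle u',c'-c\rangle\}.\tag{1}$$
Consequently, for every $w\in S$,
$$|u-u'|^2\le2|\langle w,c-c'\rangle|+2\max\{|u-w|,|u'-w|\}\,|c-c'|.\tag{2}$$

### 3.2 Generic size of the solution set

**Theorem 3.1.** *Assume $(A_1)$ and $(A_2)$. For almost every $\mu\in\mathbb R^n$, the set $QEP^*(f,\mu+K)$*

i) *has dimension at most $d_n(1/2)$;*

ii) *has dimension at most $d_n(\theta)$ if $f=f_T$, where $T$ is continuous with locally $\theta$-Hölder direction and $\theta\in[1/2,1]$; for $\theta=1$ it is countable;*

iii) *is countable if $f$ is monotone, zero on the diagonal and convex in its second argument.*

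*Proof.* We use Lemma 2.1 with $\Phi(x,u)=x-k(x,u)$. In case i), set $\theta=1/2$. By Proposition 3.1, cases i) and ii) follow once $\Gamma_f$ is shown to be $d_n(\theta)$-thin.

In case i) we work on a bounded part of $\Gamma_f$. In case ii), $\Gamma_f$ is the graph of the direction of $T$, and we work over a compact subset of the open set $\{T\ne0\}$.

Suppose first that $n=2$. In case i), (1) shows that $u$ is a $1/2$-Hölder function of $c$. In case ii), it is a $\theta$-Hölder function of $x$. Cover the range of the relevant variable by $O(r^{-2})$ squares of side $r$. Over each square, $u$ stays in an arc of length $O(r^\theta)$, which we cut into $O(r^{\theta-1})$ arcs of length at most $r$. This gives the required covering.

Now let $n\ge3$. To $(x,u)\in\Gamma_f$ attach the slab
$$\{y:\ |y-c|\le r,\ |\langle u,y-c\rangle|\le r^{1/\theta}\}.$$
Its volume is of order $r^{n-1+1/\theta}=r^{n+d_n(\theta)}$. A maximal disjoint family of slabs therefore has $O(r^{-n-d_n(\theta)})$ members. It remains to prove that two points $(x,u),(x',u')$ whose slabs meet are at distance $O(r)$.

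Put $\Delta=|u-u'|$ and $t=\langle u,c'-c\rangle$. A common point of the slabs gives
$$|c-c'|\le2r,\qquad|t|\le2r^{1/\theta}+r\Delta.$$
So we only need $\Delta=O(r)$. In case i), inequality (2) with $w=u$ yields $\Delta^2\le4r^2+6r\Delta$, which suffices.

In case ii), let $x''=x+tu$. For small $r$, this point lies in a fixed compact subset of $\{T\neq0\}$. Let $u''$ be the direction of $T$ at $x''$, and put $c''=x''+u''$. Since $\theta\ge1/2$,
$$\epsilon:=|u''-u|=O(|t|^\theta)=O(r+\sqrt{r\Delta}).$$
We have $c''-c'=(c+tu-c')+(u''-u)$, where the first summand is orthogonal to $u$ and has norm at most $2r$. Hence $|\langle u,c''-c'\rangle|=\epsilon^2/2$ and $|c''-c'|\le2r+\epsilon$. Applying (2) to $(x',u')$ and $(x'',u'')$ with $w=u$, we obtain
$$\Delta^2\le2\epsilon^2+2|u'-u''|^2\le4\epsilon^2+4(\Delta+\epsilon)(2r+\epsilon).$$
Thus $\Delta=O(r+\epsilon)=O(r+\sqrt{r\Delta})$, and so $\Delta=O(r)$.

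For iii), let $U(x)$ be the subdifferential of $f(x,\cdot)$ at $x$. The operator $U$ is monotone. By the optimality condition of convex programming, each $x\in QEP^*(f,\mu+K)$ satisfies $\Phi(x,\hat v)=\mu$ for some nonzero $v\in U(x)$.

On the graph of $U$, the pair $(x,v)$ is a $1$-Lipschitz function of $x+v$, as observed by Minty [10]. Restricting to $|x|\le i$ and $1/i\le|v|\le i$, for $i=1,2,\dots$, we see that the pairs $(x,\hat v)$ form a $0$-thin set. □

## 4 Fractal sets of quasi-equilibria

### 4.1 The objective function

We define a function through the support functions of its sublevel sets. These sets will be nearly round, but their support points will oscillate as the level varies.

Fix $\theta\in[1/2,1[$ and a set $E$ of $n+2$ unit vectors, any $n$ of which are linearly independent. Let $q=4(n+2)$. Let $(w_l,\xi_l)_{l\in\mathbb Z}$ be a $q$-periodic sequence running through $E\times\{0,\pi/2,\pi,3\pi/2\}$. Choose $\beta\in C^\infty(\mathbb R)$, supported in $]-1/2,1/2[$, with $\beta(\tau)=\tau$ for $|\tau|\le1/4$. Set
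$$\psi(\tau,y)=\sum_{l\in\mathbb Z}\beta(\tau-l)\sin(\langle w_l,y\rangle+\xi_l).$$
This function and each of its derivatives are bounded. It is $q$-periodic in $\tau$ and vanishes for $\tau\in\mathbb Z$.

For a small $\varepsilon>0$ and $j\ge1$, define
$$r_j=2^{-j^3},\quad a_j=\varepsilon2^{-j},\quad\alpha_j=a_jr_j,\quad\lambda_j=r_j^{1/\theta},\quad\sigma_j=\alpha_j/\lambda_j.$$
The last three numbers are the amplitude, the time scale and the speed of the $j$-th oscillation. Since $\theta<1$,
$$1+\sum_{i<j}\sigma_i=o(\sigma_j).\tag{3}$$

Let $\chi:\mathbb R\to[0,1]$ be a $1$-periodic $C^\infty$ function equal to $1$ on $[-1/4,1/4]$. Put $\omega_j(s)=\prod_{i<j}\chi(s/\lambda_i)$. These cut-offs are needed only for Theorem 4.2; in Theorem 4.1 we take $\chi\equiv1$.

For $p\ne0$ let
$$g_j(\tau,p)=a_jr_j^2|p|\,\psi(\tau,\hat p/r_j),\qquad G_j(s,p)=\omega_j(s)\,g_j(s/\lambda_j,p),$$
$$h_j(s,p)=e^s\Big(|p|+\sum_{i\le j}G_i(s,p)\Big),\qquad h=\lim_jh_j.$$
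All these functions are extended by $0$ at $p=0$, and $\nabla$ denotes their gradient in $p$.

Put $W_j(\tau,p)=\partial_\tau\nabla_y\psi(\tau,\hat p/r_j)$. Direct differentiation gives
$$\partial_\tau\nabla g_j(\tau,p)=\alpha_j\big(\Pi_{\hat p}W_j(\tau,p)+O(r_j)\big),\tag{4}$$
$$W_j(\tau,p)=\cos\big(\langle w_l,\hat p\rangle/r_j+\xi_l\big)\,w_l\qquad\text{if }|\tau-l|\le1/4.\tag{5}$$
We have $\lambda_j\ge r_j^2$ and $\omega_j'=O(1/\lambda_j)$. Hence, on $\mathbb R\times S$ and with constants independent of $j$ and $\varepsilon$,
$$|G_j|+|\partial_sG_j|+\|\nabla^2G_j\|=O(a_j),\qquad|\nabla G_j|=O(\alpha_j),\qquad|\partial_s\nabla G_j|=O(\sigma_j).$$
So $h$, $\partial_sh$, $\nabla h$ and $\nabla^2h$ are continuous for $p\ne0$. By homogeneity, all the Hessians at $u$ annihilate $u$. We may therefore fix $\varepsilon$ so small that, at every $(s,u)\in\mathbb R\times S$,
$$\tfrac12e^s\le h\le2e^s,\qquad\tfrac12e^s\le\partial_sh\le2e^s,\qquad\tfrac12e^s\Pi_u\preceq\nabla^2h\preceq2e^s\Pi_u.\tag{6}$$
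We choose it so that the first and third bounds also hold for every $h_j$ and every function $h_{j-1}(s,\cdot)+e^s\omega_j(s)g_j(\tau,\cdot)$. All of these are then support functions of convex bodies.

Since $\min\{\alpha_j,\sigma_jt\}\le a_jt^\theta$ for $t\ge0$, we have, locally uniformly,
$$|\nabla h(s,u)-\nabla h(s',u)|=O(|s-s'|^\theta).\tag{7}$$
Moreover, $h(s,\cdot)-\frac12e^s|\cdot|$ is convex by (6). Its gradient is monotone, so
$$|\nabla h(s,u)-\nabla h(s,u')|\ge\tfrac12e^s|u-u'|\qquad(u,u'\in S).\tag{8}$$

Let $L_s$ be the convex body with support function $h(s,\cdot)$.

**Proposition 4.1.** *Each $x\ne0$ equals $\nabla h(s,u)$ for a unique pair $(s,u)=(s(x),u(x))\in\mathbb R\times S$. Define $\varphi(x)=e^{2s(x)}$ and $\varphi(0)=0$. Then:*

i) *$\varphi$ is $C^1$ and strictly quasiconvex;*

ii) *$\nabla\varphi$ is strongly pseudomonotone and vanishes only at $0$, and its direction is $u(\cdot)$, which is locally $\theta$-Hölder;*

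iii) *for any map $m$, the sets $QEP(f_\varphi,K_m)$ and $QEP(f_{\nabla\varphi},K_m)$ coincide, and $x\ne0$ belongs to them if and only if $m(x)-x=u(x)$.*

*Proof.* The gauge of $L_s$ is $R(s,x)=\max_{u\in S}\langle u,x\rangle/h(s,u)$. For $x\ne0$ it decreases strictly from $+\infty$ to $0$ as $s$ increases, so it equals $1$ at a unique $s=s(x)$. A vector $u$ attains the maximum exactly when $x/R(s,x)=\nabla h(s,u)$. By (8) this vector is unique, which proves the first assertion.

By Danskin's theorem [5], a maximum over a compact set is $C^1$ in the parameters when the maximizer is unique and the parameter derivatives are jointly continuous. Thus $R$ is $C^1$ for $x\ne0$. The implicit function theorem shows that $s(\cdot)$ is $C^1$, and that
$$\nabla\varphi(x)=\frac{2e^{2s}}{\partial_sh(s,u)}\,u,\qquad(s,u)=(s(x),u(x)).$$
From (6) and $|x|\ge h(s,u)$ we get $\varphi(x)\le4|x|^2$ and $e^s\le|\nabla\varphi(x)|\le8|x|$. So $\varphi$ is $C^1$ on $\mathbb R^n$, and its gradient vanishes only at $0$. Since $s(\cdot)$ is locally Lipschitz, (7) and (8) show that $u(\cdot)$ is locally $\theta$-Hölder.

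The function $2e^s|\cdot|-h(s,\cdot)$ is sublinear by (6), and its gradient at $u$ is $2e^su-x$. Hence $h(s,p)\le\langle x-2e^su,p\rangle+2e^s|p|$ for all $p$. In other words, $L_s\subset x-2e^su+2e^sB$. As $L_s=\{\varphi\le\varphi(x)\}$, this yields
$$\varphi(y)\le\varphi(x)\ \Longrightarrow\ \langle\nabla\varphi(x),y-x\rangle\le-\tfrac14|y-x|^2.\tag{9}$$
The same inclusion shows that $L_s$ is strictly convex. Its interior is $\{\varphi<e^{2s}\}$, so $\varphi$ is strictly quasiconvex.

If $\langle\nabla\varphi(x),y-x\rangle\ge0$, then (9) forces $\varphi(y)\ge\varphi(x)$. Applying (9) with $x$ and $y$ exchanged gives strong pseudomonotonicity. It also follows that the first order condition characterizes the minimizers of $\varphi$ on convex sets. On the ball $m(x)+B$, and for $x\ne0$, that condition reads $x=m(x)-u(x)$. □

**Remark 4.1.** Both $f_\varphi$ and $f_{\nabla\varphi}$ satisfy all the hypotheses of [1, Theorem 4.1]. They are continuous and semistrictly quasiconvex in the second argument. They are properly quasimonotone by quasiconvexity of $\varphi$ and (9). By continuity of $\varphi$ and $\nabla\varphi$ they have the upper sign property: if $f(z,x)\le0$ for all $z\in\,]x,y[$, then $f(x,y)\ge0$. If $m$ is a contraction, then $K_m$ is a continuous self-map of any sufficiently large ball centred at $0$, and such a ball contains all its fixed points.

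### 4.2 A perturbed fixed point problem

Let $m$ be a $C^1$ contraction with constant $\kappa<1$. The map $Z=(m-I)^{-1}$ is a $C^1$ diffeomorphism, and
$$-\langle Z(p)-Z(p'),p-p'\rangle\ge(1-\kappa)|Z(p)-Z(p')|^2\ge\gamma|p-p'|^2,\qquad\gamma=\frac{1-\kappa}4.\tag{10}$$

Fix $\mu\in\mathbb R^n$. Given a convex body $L$ with support function $H$, let $x$ be the fixed point of the contraction $\operatorname{proj}_L\circ(m+\mu)$, and put $p[H]=m(x)+\mu-x$. Equivalently, $p[H]$ is the unique solution of
$$Z(p-\mu)\in\partial H(p).$$
By the contraction principle, $p[H]$ is Lipschitz in $\mu$, uniformly in $H$.

If $H$ and $\tilde H$ are differentiable away from $0$, then
$$|p[H]-p[\tilde H]|\le\gamma^{-1}\max_S|\nabla H-\nabla\tilde H|.\tag{11}$$
To see this, call the two points $p$ and $\tilde p$. Unless both vanish, we may assume by symmetry that $p\ne0$. Then (10) and the monotonicity of $\partial\tilde H$ give $\gamma|p-\tilde p|^2\le\langle\nabla\tilde H(p)-\nabla H(p),p-\tilde p\rangle$.

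Suppressing $\mu$ from the notation, define the continuous maps
$$p(s)=p[h(s,\cdot)],\qquad p_j(s)=p[h_j(s,\cdot)],\qquad P_j(s,\tau)=p\big[h_{j-1}(s,\cdot)+e^s\omega_j(s)g_j(\tau,\cdot)\big].$$
The map $P_j$ is $q$-periodic in $\tau$, and
$$P_j(s,s/\lambda_j)=p_j(s),\qquad P_j(s,l)=p_{j-1}(s)\quad(l\in\mathbb Z).\tag{12}$$
For bounded $s$, (11) gives
$$|P_j(s,\tau)-p_{j-1}(s)|+|p(s)-p_{j-1}(s)|=O(\alpha_j).\tag{13}$$
Finally, by Proposition 4.1,
$$|p(s)|=1\ \Longrightarrow\ Z(p(s)-\mu)=\nabla h(s,p(s))\in QEP(f_\varphi,\mu+K_m).\tag{14}$$
We must therefore show that the curve $p$ meets $S$ in a large set.

**Definition 4.1.** *Given $\bar s\in\mathbb R$, $\rho>0$ and $\eta\in\,]0,1]$, put $\ell_j=\eta\alpha_{j+1}/\sigma_j$. A $j$-window is an interval $J=[t,t+\ell_j]\subset[\bar s-\rho,\bar s+\rho]$ such that*
$$\omega_{j+1}=1\text{ on }J\qquad\text{and}\qquad\big||p_j(t)|-1\big|\le\eta\alpha_{j+1}.$$

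Note that $\ell_j=\frac\eta2\lambda_jr_{j+1}/r_j\le\lambda_j/8$.

**Proposition 4.2.** *Suppose that, for $\mu=0$, the vector $\bar u=p(\bar s)$ has norm one and is not an eigenvector of $m'(\bar x)^\top$, where $\bar x=Z(\bar u)$. Then there exist $\rho$, $\eta$ and $j_0$ with the following property. If $|\mu|\le\rho$ and there is a $j$-window for some $j\ge j_0$, then*
$$\dim QEP(f_\varphi,\mu+K_m)\ge d_n(\theta).$$

*Proof.* **Step 1: two directions transversal to the sphere.** Let
$$Q=\nabla^2h(\bar s,\bar u)-Z'(\bar u),\qquad\Lambda=-e^{\bar s}Q^{-1}\Pi_{\bar u}.$$
The matrix $Q$ is invertible by (6) and (10), so $\ker\Lambda=\mathbb R\bar u$.

We have $\Lambda^\top\bar u=0$ if and only if $\bar u$ is an eigenvector of $Q^\top$. Since $Q^\top\bar u=-(m'(\bar x)^\top-I)^{-1}\bar u$, our hypothesis excludes this. Thus the functional $w\mapsto\langle\bar u,\Lambda w\rangle$ is nonzero, and it vanishes on at most $n-1$ vectors of $E$. At least three vectors of $E$ remain. If $n\ge3$, any three of them are independent, so two of them have independent images under $\Lambda$.

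We can therefore choose $w^0,w^1\in E$ with $\langle\bar u,\Lambda w^i\rangle\ne0$, and with $\Lambda w^0,\Lambda w^1$ independent if $n\ge3$. Reading superscripts modulo $2$, define the compact convex sets
$$V_j=[\tfrac12,1]\,\Lambda w^j+\delta B.$$
For sufficiently small $\delta\in\,]0,1/2[$ and $c_0>0$ we have
$$|\langle\hat p,v\rangle|\ge c_0\qquad(v\in V_j,\ |p-\bar u|\le\delta),\tag{15}$$
and, if $n\ge3$,
$$|tv+t'v'|\ge c_0|t|\qquad(v\in V_j,\ v'\in V_{j+1},\ t,t'\in\mathbb R).\tag{16}$$

**Step 2: derivatives.** In this step $o(1)$ refers to the limit $(s,\mu,j)\to(\bar s,0,\infty)$, uniformly in $\tau$. By (13), $P_j(s,\tau)=\bar u+o(1)$. Hence $P_j$ is nonzero and solves
$$\nabla h_{j-1}(s,P)+e^s\omega_j(s)\nabla g_j(\tau,P)-Z(P-\mu)=0.$$
The Jacobian of the left side in $P$ is $Q+o(1)$, because the series of Hessians converges locally uniformly. So $P_j$ is $C^1$.

If $\omega_j(s)=1$, then $\omega_i(s)=1$ and $\omega_i'(s)=0$ for all $i\le j$. Implicit differentiation, together with (3) and (4), now gives
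$$\partial_\tau P_j=\alpha_j\big(\Lambda W_j(\tau,P_j)+o(1)\big)\qquad\text{if }\omega_j(s)=1,\tag{17}$$
$$\partial_sP_{j+1}=\sigma_j\big(\Lambda W_j(s/\lambda_j,P_{j+1})+o(1)\big)\qquad\text{if }\omega_{j+1}(s)=1.\tag{18}$$

Choose $\rho$ and $j_0$ so that $|P_j-\bar u|$ and both error terms are at most $\delta$ whenever $|s-\bar s|\le\rho$, $|\mu|\le\rho$ and $j\ge j_0$. Since $p_j=P_{j+1}(\cdot,0)$, there is a constant $M$ such that, in this range,
$$|p_j'(s)|\le M\sigma_j\qquad\text{if }\omega_{j+1}(s)=1.\tag{19}$$
Fix $\eta\in\,]0,1]$ with $(M+1)\eta\le c_0/8$. Below we enlarge $j_0$ finitely many times, independently of $\mu$ and of the window.

**Step 3: each window contains many smaller ones.** Call a $j$-window $J$ *good* if $\partial_sP_{j+1}\in\sigma_jV_j$ on $J\times\mathbb R$. Let $J=[t,t+\ell_j]$ be any $j$-window with $j\ge j_0$, and put $k=j+1$. We claim that $J$ contains
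$$\nu_j=\lfloor\ell_j/(q\lambda_k)\rfloor-1$$
good $k$-windows at mutual distance at least $\lambda_k$.

By (19),
$$|p_j(s)-p_j(t)|\le M\eta\alpha_k,\qquad\big||p_j(s)|-1\big|\le c_0\alpha_k/8\qquad(s\in J).\tag{20}$$
Among the four phases paired with $w^k$, one makes the cosine in (5), at index $k$ and at the point $p_j(t)$, at least $1/\sqrt2$. Let $l_0$ be an index of this pair.

By (12), (13) and (20), all the points $P_k(s,\tau)$ and $P_{k+1}(s,\tau)$ with $s\in J$ lie within $O(\alpha_k)=o(r_k)$ of $p_j(t)$. For $j_0$ large, the cosine is therefore at least $1/2$ at all of them. Then (5) and (17) give
$$\partial_\tau P_k\in\alpha_kV_k\qquad\text{on }J\times[l_0-\tfrac14,l_0+\tfrac14].\tag{21}$$

At least $\nu_j$ integers $l\in l_0+q\mathbb Z$ satisfy $I_l:=\lambda_k[l-\frac14,l+\frac14]\subset J$. On each such interval, $\omega_{k+1}(s)=\omega_k(s)\chi(s/\lambda_k)=1$. So (5) and (18) give
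$$\partial_sP_{k+1}\in\sigma_kV_k\qquad\text{on }I_l\times\mathbb R.\tag{22}$$
In particular $p_k'\in\sigma_kV_k$ on $I_l$. By (15), the derivative of $|p_k|$ on $I_l$ has constant sign and modulus at least $c_0\sigma_k$.

At the midpoint of $I_l$ we have $p_k=p_j$, by (12). Hence, by (20), $|p_k|$ differs there from $1$ by at most $c_0\sigma_k\lambda_k/8$. It follows that there is $t_l$ with
$$|t_l-l\lambda_k|\le\lambda_k/8,\qquad|p_k(t_l)|=1.$$
The interval $J_l=[t_l,t_l+\ell_k]$ lies in $I_l$, and it is a good $k$-window by (22). Distinct intervals $I_l$ are at distance at least $\lambda_k$, which proves the claim.

**Step 4: separation of the images.** Suppose in addition that $n\ge3$ and that $J$ is good. By periodicity, $p_k(t_l)=P_k(t_l,\tau_l)$ with $|\tau_l-l_0|\le1/8$. For $l\neq l'$, integrate the differential of $P_k$ along the segment from $(t_{l'},\tau_{l'})$ to $(t_l,\tau_l)$. Goodness, (21) and convexity give $v\in V_j$ and $v'\in V_k$ such that
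$$p_k(t_l)-p_k(t_{l'})=\sigma_j(t_l-t_{l'})\,v+\alpha_k(\tau_l-\tau_{l'})\,v'.$$
By (16), this vector has norm at least $c_0\sigma_j\lambda_k$.

On the other hand, (13) and (19) show that $p(J_l)$ lies within $O(\alpha_{k+1})$ of $p_k(t_l)$. Put $b=1/\theta-1\in\,]0,1]$. Then $\sigma_j\lambda_k=a_jr_k(r_k/r_j)^b\ge a_jr_k^2/r_j$, and so
$$\frac{\alpha_{k+1}}{\sigma_j\lambda_k}\le\frac{r_{k+1}r_{k-1}}{4r_k^2}=2^{-6k-2}.$$
For $j_0$ large, the sets $p(J_l)$ are thus at mutual distance at least $\frac12c_0\sigma_{k-1}\lambda_k$.

**Step 5: dimension.** Since $\ell_j/\lambda_{j+1}=\frac\eta2(r_j/r_{j+1})^b$, we have $\log_2\nu_j=3bj^2+O(j)$. We may assume that $\nu_j\ge2$ for $j\ge j_0$.

By Step 3, the given window contains a good one. Starting from it and iterating Step 3, we obtain nested families $\mathcal J_k$ of good $k$-windows, with
$$\log_2N_k=bk^3+O(k^2).$$
Let $\Sigma$ be their limit set. By (13) and (20), $|p|=1$ on $\Sigma$. By (14), each $s\in\Sigma$ gives a nonzero solution $x$, with $s(x)=s$ and $m(x)+\mu-x=p(s)$. Thus both $\Sigma$ and $p(\Sigma)$ are locally Lipschitz images of a subset of the solution set.

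Distinct members of $\mathcal J_k$ are at distance at least $\lambda_k=2^{-k^3/\theta}$. Lemma 2.2 gives $\dim\Sigma\ge b\theta=1-\theta$, which settles the case $n=2$.

For $n\ge3$, put $\epsilon_k=\frac12c_0\sigma_{k-1}\lambda_k$. This sequence decreases, and $\log_2\epsilon_k=-k^3+O(k^2)$. Given two distinct members of $\mathcal J_k$, apply Step 4 to their last common ancestor. It shows that their images under $p$ are at distance at least $\epsilon_k$. Lemma 2.2 gives $\dim p(\Sigma)\ge b=d_n(\theta)$. □

### 4.3 Lower bounds

We first show that a single function works for every nondegenerate contraction.

**Theorem 4.1.** *Let $n\ge2$ and $\theta\in[1/2,1[$. There is a strictly quasiconvex function $\varphi\in C^1(\mathbb R^n)$, whose gradient is strongly pseudomonotone, vanishes only at $0$ and has locally $\theta$-Hölder direction, such that the following hold for both $f=f_\varphi$ and $f=f_{\nabla\varphi}$.*

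i) *Let $m$ be a $C^1$ contraction with $|m(0)|>1$. Suppose that there is no $x\in QEP(f,K_m)$ for which $m(x)-x$ is an eigenvector of $m'(x)^\top$. Then*
$$\dim QEP(f,K_m)\ge d_n(\theta).$$

ii) *Let $A$ be a non-scalar matrix with $\|A\|<1$. Then $\dim QEP(f,\mu+K_A)\ge d_n(\theta)$ for all $\mu$ in an open subset of $\{|\mu|>1\}$ of full measure. Equality holds for almost every such $\mu$.*

*Proof.* Take $\chi\equiv1$ and let $\varphi$ be given by Proposition 4.1.

i) Let $\mu=0$. The body with support function $h_j(s,\cdot)$ lies between $\frac12e^sB$ and $2e^sB$. For very negative $s$, we therefore have $|p_j(s)|\ge|m(0)|-4e^s>1$. For large $s$, the body contains the fixed point of $m$, so $p_j(s)=0$. Both thresholds are independent of $j$.

Hence there is a bounded sequence $(s_j)$ with $|p_j(s_j)|=1$. Let $\bar s$ be a cluster point. By (13), $|p(\bar s)|=1$. By (14) and the hypothesis, Proposition 4.2 applies at $\bar s$. The interval $[s_j,s_j+\ell_j]$ is a $j$-window for infinitely many $j$, and the bound follows.

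ii) By i) and Proposition 4.1, the lower bound holds for every $\mu$ with $|\mu|>1$ outside the set
$$\mathcal E=\{(I-A)\nabla h(s,u)+u:\ s\in\mathbb R,\ u\in S\text{ an eigenvector of }A^\top\}.$$
The norm of the displayed vector tends to $1$ as $s\to-\infty$ and to $\infty$ as $s\to+\infty$, uniformly in $u$. So $\{|\mu|>1\}\setminus\mathcal E$ is open. We show that $\mathcal E$ has measure zero.

Each of the finitely many real eigenspaces $V$ of $A^\top$ has dimension at most $n-1$. For $s$ in a bounded interval, the pairs $(s,u)$ with $u\in S\cap V$ can thus be covered by $O(r^{-n})$ cells
$$|s-s_0|\le r^2,\qquad|u-u_0|\le r,\qquad\text{where }u_0\in S\cap V.$$
On one cell, write $x=\nabla h(s,u)$ and $x_0=\nabla h(s_0,u_0)$. By (6) and (7), $|x-x_0|=O(r)$. Euler's identity and Taylor's formula give
$$\langle u_0,x\rangle=h(s,u)+\langle\nabla h(s,u),u_0-u\rangle=h(s,u_0)+O(r^2)=\langle u_0,x_0\rangle+O(r^2).$$
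Moreover, $(I-A)^\top u_0$ is a multiple of $u_0$, and $\langle u_0,u-u_0\rangle=O(r^2)$. So the image of the cell under $(s,u)\mapsto(I-A)x+u$ has diameter $O(r)$, and width $O(r^2)$ in the direction $u_0$. Its volume is $O(r^{n+1})$. The total volume is $O(r)$, which tends to $0$.

Finally, $0$ is the only unconstrained equilibrium. Equality for almost every $\mu$ therefore follows from Theorem 3.1 ii). □

**Remark 4.2.** If $A$ has no real eigenvalue, then $\mathcal E$ is empty and the lower bound holds for every $\mu$ with $|\mu|>1$. Scalar matrices $A=aI$, $|a|<1$, must be excluded. For any $f$ satisfying $(A_1)$, two points of $QEP^*(f,\mu+K_A)$ satisfy $(1-a)(x'-x)=u-u'$. Both numbers in Proposition 3.1 i) then equal $|u-u'|^2/(2-2a)$, which forces $x=x'$.

Our last result shows that smoothness of the bifunction does not lower the bound in Theorem 3.1 i).

**Theorem 4.2.** *For every $n\ge2$ there is a strictly quasiconvex function $\tilde\varphi\in C^\infty(\mathbb R^n)$ with the following property. For every non-scalar matrix $A$ with $\|A\|<1$, there is a nonempty open set of parameters $\mu$ on which*
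$$\dim QEP(f_{\tilde\varphi},\mu+K_A)\ge\begin{cases}1/2&\text{if }n=2,\\1&\text{if }n\ge3.\end{cases}$$
*Equality holds for almost every $\mu$ in this set. On a sufficiently large ball, each of these problems satisfies all the hypotheses of [1, Theorem 4.1].*

*Proof.* Take $\theta=1/2$, choose $\chi$ vanishing near $1/2$, and let $\varphi$ be given by Proposition 4.1. The set
$$\Omega=\bigcup_i\operatorname{int}\{s:\chi(s/\lambda_i)=0\}$$
is open and dense in $\mathbb R$. Near each of its points only finitely many $G_j$ are nonzero, so $(s,u)\mapsto\nabla h(s,u)$ is $C^\infty$ on $\Omega\times S$. Its differential is invertible there, because $\nabla^2h$ maps $u^\perp$ onto itself and $\langle u,\partial_s\nabla h\rangle=\partial_sh>0$. Hence $s(\cdot)$ is $C^\infty$ on $\{x\neq0:s(x)\in\Omega\}$.

Enumerate the nondegenerate compact intervals with rational endpoints contained in $\Omega$. Let $\zeta_i$ be a nondecreasing $C^\infty$ function equal to $0$ to the left of the $i$-th interval and to $1$ to its right. The function $x\mapsto\zeta_i(s(x))$, extended by $0$ at the origin, is $C^\infty$ on $\mathbb R^n$ and constant outside a compact set. If $c_i>0$ decreases fast enough, then
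$$\tilde\varphi(x)=\sum_ic_i\,\zeta_i(s(x))$$
is $C^\infty$.

Since $\Omega$ is dense, $\sum_ic_i\zeta_i$ is positive and strictly increasing. Thus $\tilde\varphi(x)\le\tilde\varphi(y)$ if and only if $\varphi(x)\le\varphi(y)$. So $\tilde\varphi$ is strictly quasiconvex, and $f_{\tilde\varphi}$ and $f_\varphi$ have the same quasi-equilibria. The verification in Remark 4.1 applies to $f_{\tilde\varphi}$ as well.

Given $A$, choose $\bar u\in S$ that is not an eigenvector of $A^\top$. Put $\bar\mu=2\bar u-A\bar u$ and $m(x)=Ax+\bar\mu$. Since $\psi(0,\cdot)=0$, the functions $h(0,\cdot)$ and $h_j(0,\cdot)$ all equal the support function of $B$. Since also $m(\bar u)=2\bar u$, we get $p(0)=p_j(0)=\bar u$ when $\mu=0$. Proposition 4.2 therefore applies with $\bar s=0$.

Fix $j\ge j_0$ with $\ell_j\le\rho$. As $\ell_j\le\lambda_j/8$, we have $\omega_{j+1}=1$ on $[0,\ell_j]$. Because $p_j(0)$ is continuous in $\mu$, this interval is a $j$-window for all sufficiently small $\mu$. The lower bound thus holds for all translations in a neighbourhood of $\bar\mu$. Equality almost everywhere follows from Theorem 3.1 i), since $0$ is the only unconstrained equilibrium. □

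**Remark 4.3.** The gradient of $\tilde\varphi$ vanishes at some points other than its unique minimizer, and this cannot be avoided. By Theorem 3.1 ii) with $\theta=1$, for a $C^2$ quasiconvex function and almost every $\mu$, only countably many solutions have a nonzero gradient.
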